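# A conditioning-free eventual linear rate of the exchange algorithm for non-degenerate superresolution problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the asymptotic speed of the exchange algorithm for total variation minimization independently of the conditioning of the problem. Suppose that the measurement functions are $C^2$, that the dual solution is unique, and that its certificate is non-degenerate at the $s$ spikes of a primal solution. For any closed convex data term with no duality gap, the objective error falls below $\tau^2$ within $(s\beta_d+o(1))\log_2(1/\tau)$ iterations as $\tau\to0$. Here $\beta_d$ is a packing constant that depends only on the dimension $d$. If $d=1$ and the primal solution is unique, $s\beta_d$ can be replaced by $s$. Over the class of data terms with a Lipschitz gradient, the constant $s$ is optimal for $d=1$, and $s\beta_d$ is optimal up to a factor two for all $d,s\ge2$.

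## I. THE EXCHANGE ALGORITHM

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\mathcal M(\Omega)$ be the space of finite Radon measures on $\Omega$, with the total variation norm. Given measurements $A\mu=(\int a_j\,d\mu)_{j=1}^m$ and a data term $f:\mathbb R^m\to\mathbb R\cup\{\infty\}$, we are interested in the problem

$$\min_{\mu\in\mathcal M(\Omega)}J(\mu):=\|\mu\|_{\mathcal M}+f(A\mu).\tag{$\mathcal P$}$$

With $G(q):=f^*(-q)$, its dual reads

$$\sup_{\|A^*q\|_\infty\le1}-G(q).\tag{$\mathcal D$}$$

On a grid $\Omega_k\subset\Omega$, problem $(\mathcal P_k)$ restricts $\mu$ to $\mathcal M(\Omega_k)$, and $(\mathcal D_k)$ imposes $|A^*q|\le1$ on $\Omega_k$ only. In either setting, a *solution pair* is a feasible pair $(\mu,q)$ with $J(\mu)=-G(q)$. This equality is equivalent to

$$-q\in\partial f(A\mu),\qquad\int A^*q\,d\mu=\|\mu\|_{\mathcal M}.\tag{1}$$

### Algorithm A

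Starting from a grid $\Omega_0$, do the following for $k=0,1,\dots$

1) Compute a solution pair $(\mu_k,q_k)$ of $(\mathcal P_k)$–$(\mathcal D_k)$.
2) Let $X_k$ consist of the local maximizers of $|A^*q_k|$ with value above $1$, and put $\Omega_{k+1}=\Omega_k\cup X_k$.

Throughout, we consider runs that are well defined: the grids are finite and the pairs in step 1 exist. The error $\Delta_k:=J(\mu_k)-\min J$ is then nonincreasing.

Flinth, de Gournay and Weiss [5], [6] showed that, for smooth $f$ and a non-degenerate solution, $N+C\log(1/\tau)$ iterations give $\Delta_k=O(\tau^2)$. Linear rates for methods that insert one point at a time are due to Pieper and Walter [11] and to Bredies, Carioni, Fanzon and Walter [1]. A dyadic variant is analyzed in [7]. All of these rates require a differentiable $f$. Their constants depend on the conditioning of the problem, through quantities such as the Lipschitz constant of $\nabla f$, the derivatives of the $a_j$ and the curvature of the certificate. Faster convergence is known for other algorithms, which also move the spikes [3], [9]. Algorithm A is closely related to conditional gradient methods [4] and to Kelley's cutting plane method [10].

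We keep Algorithm A unchanged. We show that $C$ can be chosen independently of the conditioning, and we bound the best such choice from below.

## II. A UNIVERSAL LINEAR RATE

Our basic assumptions are the following.

1) The function $f$ is proper, convex and lower semicontinuous, and $a_j\in C_0(\Omega)\cap C^2(\Omega)$ for all $j$.
2) $(\mathcal P)$–$(\mathcal D)$ has a solution pair $(\mu^*,q^*)$ with $\mu^*=\sum_{i=1}^s\alpha_i\delta_{\xi_i}$, where $s\ge1$, the $\xi_i$ are distinct and $\alpha_i\ne0$. Moreover, $q^*$ is the only solution of $(\mathcal D)$.
3) The Hessian of $|A^*q^*|$ is negative definite at each $\xi_i$.

Some statements use one of two further conditions.

4) The measure $\mu^*$ is the only solution of $(\mathcal P)$.
5) The function $f$ has an $L$-Lipschitz gradient, and $|A^*q^*|<1$ outside $\xi=\{\xi_1,\dots,\xi_s\}$.

Together, 1)–5) are the hypotheses of [5, Theorem II.1]. Assumptions 1)–3) alone allow nonsmooth data terms, hard constraints, several primal solutions, and further contact points of any kind. Uniqueness of $q^*$ is automatic for differentiable $f$. For Basis Pursuit it is a real restriction.

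The rate is expressed through a packing problem. Write $|\cdot|$ for the Euclidean norm. Call a finite nonempty set $W\subset\mathbb R^d\setminus\{0\}$ *separated* if all distinct $v,w\in W$ satisfy

$$|v-w|\ge\min(|v|,|w|),\quad\text{or equivalently}\quad2\langle v,w\rangle\le\max(|v|,|w|)^2.$$

Define

$$\beta_d:=\sup_{W\text{ separated}}\ \frac{\#W}{1+\log_2\big(\max_{w\in W}|w|\,/\min_{w\in W}|w|\big)}.\tag{2}$$

Let $\beta_d^+$ be the same supremum over the separated sets that lie in a closed half-space $\{\langle\cdot,e\rangle\ge0\}$, with $e$ a unit vector.

Our main result is the following.

**Theorem II.1.** *Assume 1)–3). Put $C_*=s$ if $d=1$ and 4) holds, and $C_*=s\beta_d$ otherwise. For every run of Algorithm A and every $C>C_*$, there is an $N$ such that the following holds whenever $0<\tau\le1$ and*

$$k\ge N+C\log_2(1/\tau).$$

1) *The error satisfies $\Delta_k\le\tau^2$. In particular, $\limsup_k\Delta_k^{1/k}\le4^{-1/C_*}$.*
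2) *If 5) also holds, then $|q_k-q^*|\le\tau$, and $X_k$ consists of at most one point per spike, each within distance $\tau$ of its spike. In the terminology of [5], the algorithm is in a $\tau$-regime.*

The operator $A$, the function $f$, the amplitudes and the separation of the spikes thus affect only the burn-in $N$. The next theorem shows that the dependence of $C_*$ on $s$ and $d$ is necessary.

**Theorem II.2.** *Let $s\ge2$ and $d\ge1$, or let $s=d=1$. For every $0<C<s\beta_d^+$ there are a problem satisfying 1)–5) with $m=s(d+1)+1$, an initial grid and a constant $c>0$ such that, for all $k$,*

$$\Delta_k\ge c\,4^{-k/C}\qquad\text{and}\qquad\max_{x\in X_k}\operatorname{dist}(x,\xi)\ge c\,2^{-k/C}.$$

Let $K_d$ be the kissing number, that is, the largest number of unit vectors in $\mathbb R^d$ with mutual angles at least $\pi/3$. It grows exponentially in $d$ [2, Chapter 1].

**Proposition II.3.** *The packing constants obey:*

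1) *$\beta_d/2\le\beta_d^+\le\beta_d\le5^d$.*
2) *$\beta_1^+=1$ and $\beta_1=2$, while $5\le\beta_2^+\le\beta_2<9$.*
3) *$K_d\le\beta_d\le c_0\,d\,K_d$ for an absolute constant $c_0$.*

Let $C(d,s)$ be the infimum of the constants $C$ for which the conclusions of Theorem II.1 hold for all problems satisfying 1)–5) and all runs. The three statements give

$$C(1,s)=s\quad(s\ge1),\qquad 5s\le C(2,s)<9s\quad(s\ge2),\qquad\tfrac12s\beta_d\le C(d,s)\le s\beta_d\quad(s\ge2).$$

On the line, the worst asymptotic contraction factor of the error is therefore exactly $4^{-1/s}$. The data terms in Theorem II.2 are built for the purpose, and we do not claim that the constants are optimal for quadratic $f$. The case $s=1$, $d\ge2$ of the lower bound is also left open.

The proofs use several known ideas. Counting the inserted points by a packing argument is the approach of [6]. What is new in our count is that the separation, measured in the Hessian metric, does not depend on the problem. Configurations similar to (2) occur in the Besicovitch covering theorem [8]. It is classical that cutting planes reduce to bisection on a one-dimensional quadratic; see [13] for an early rate analysis. The construction of $f$ from prescribed iterates is an instance of convex interpolation [12].

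## III. COUNTING THE ITERATIONS

In this section we prove Theorem II.1, assuming 1)–3). Write $\eta_k=A^*q_k$, $\eta^*=A^*q^*$ and $\sigma_i=\operatorname{sign}\alpha_i$. Let

$$u_k^i:=\sigma_i\eta_k(\xi_i)-1$$

be the violation of the dual constraint at the $i$-th spike. The convergence statements in the next lemma are standard (compare [6], [7]). We prove them because our hypotheses differ.

**Lemma III.1.** *For every $k$,*

$$\int(1-|\eta^*|)\,d|\mu_k|\ \le\ \Delta_k\ \le\ \sum_{i=1}^s|\alpha_i|\,u_k^i.\tag{3}$$

*Moreover, $q_k\to q^*$ and $\Delta_k\to0$. Under 4), $\mu_k\to\mu^*$ in the weak-$*$ sense. If $\nabla f$ is $L$-Lipschitz, then*

$$|q_k-q^*|^2\le2L\Delta_k.\tag{4}$$

*Proof.* By (1), the subgradient inequalities at $A\mu^*$ and at $A\mu_k$ read

$$f(A\mu_k)\ge J(\mu^*)-\int\eta^*d\mu_k,\qquad f(A\mu^*)\ge J(\mu_k)-\int\eta_k\,d\mu^*.$$

Adding $\|\mu_k\|_{\mathcal M}$ to the first and $\|\mu^*\|_{\mathcal M}$ to the second gives (3).

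Suppose that $j<k$ and that $\|\eta_j\|_\infty$ and $\|\eta_k\|_\infty$ are both at least $1+\varepsilon$. A global maximizer of $|\eta_j|$ belongs to $\Omega_k$, where $|\eta_k|\le1$. So $\eta_j/\|\eta_j\|_\infty$ and $\eta_k/\|\eta_k\|_\infty$ are at uniform distance at least $\varepsilon/(1+\varepsilon)$. The unit sphere of the range of $A^*$ is compact, so there are only finitely many such indices. Hence $\limsup\|\eta_k\|_\infty\le1$.

We also have $G(q_k)\le G(q^*)$. Suppose that $|q_k-q^*|\ge r>0$ along a subsequence, and take the point of each segment $[q^*,q_k]$ at distance $r$ from $q^*$. By convexity and lower semicontinuity, a cluster point of these points is a second solution of $(\mathcal D)$, contrary to 2). Thus $q_k\to q^*$, and (3) gives $\Delta_k\to0$.

Assume 4). If $\|\mu_k\|_{\mathcal M}\ge\|\mu^*\|_{\mathcal M}+1$ along a subsequence, choose $\nu_k\in[\mu^*,\mu_k]$ of norm $\|\mu^*\|_{\mathcal M}+1$. These measures form a bounded minimizing sequence, so they converge weak-$*$ to $\mu^*$. Lower semicontinuity of $f$ then gives $\liminf J(\nu_k)\ge J(\mu^*)+1$, a contradiction. So $(\mu_k)$ is itself a bounded minimizing sequence, and it converges to $\mu^*$.

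Finally, if $\nabla f$ is $L$-Lipschitz, then $G$ is $1/L$-strongly convex. Since $q_k$ minimizes $G$ over a convex set containing $q^*$, and $G(q^*)-G(q_k)=\Delta_k$, we obtain (4). ∎

### A. Local coordinates

Near each spike, use affine coordinates $y$ in which $\xi_i=0$ and the Hessian of $\sigma_i\eta^*$ at $0$ is $-2\,\mathrm{Id}$. We drop the index $i$ when a single spike is considered. Put $g_k=\sigma_i\eta_k-1$ and $g_*=\sigma_i\eta^*-1$. Then $g_k(0)=u_k$, $g_*(0)=0$ and $\nabla g_*(0)=0$.

Fix $\varepsilon\in(0,1/4)$. Choose $\rho>0$ so small that the sets $B_i=\{|y|\le\rho\}$ are disjoint subsets of $\Omega$ on which $g_*>-1$ and $\|g_*''+2\,\mathrm{Id}\|\le\varepsilon/2$. Then

$$1-|\eta^*(y)|\ge(1-\varepsilon/4)|y|^2\quad\text{on }B_i.\tag{5}$$

Since $q_k\to q^*$, there is a $k_0$ such that for all $k\ge k_0$ and all $i$,

$$g_k>-1\ \text{ and }\ \|g_k''+2\,\mathrm{Id}\|\le2\varepsilon\ \text{ on }B_i,\qquad g_k<0\ \text{ on }\partial B_i.\tag{6}$$

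We may also assume that $\Delta_{k_0}\le\rho^2\|\mu^*\|_{\mathcal M}$.

**Lemma III.2.** *Let $k\ge k_0$, and suppose that $\max_{B_i}g_k>0$, which holds in particular if $u_k>0$. Then $X_k\cap B_i$ is a single point $x_k$, the maximizer of $g_k$ on $B_i$. The vector $z_k:=\frac12\nabla g_k(0)$ satisfies*

$$|z_k-x_k|\le\varepsilon|x_k|,\tag{7}$$

$$u_k+2\langle z_k,y\rangle\le(1+\varepsilon)|y|^2\qquad\text{for all }y\in\Omega_k\cap B_i.\tag{8}$$

*Proof.* By (6), $g_k=|\eta_k|-1$ is strictly concave on $B_i$ and its maximizer is interior. This gives the first claim. Integrating $g_k''$ from $0$ to $x_k$, where the gradient vanishes, gives (7). For $y\in\Omega_k\cap B_i$, Taylor's formula gives $0\ge g_k(y)\ge u_k+2\langle z_k,y\rangle-(1+\varepsilon)|y|^2$. ∎

We will show that for small $\varepsilon$ there are constants $M_\varepsilon$ and $C_\varepsilon$, with $C_\varepsilon\to C_*$ as $\varepsilon\to0$, such that

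$$K\le M_\varepsilon+C_\varepsilon\log_2\big(\Delta_K^{-1/2}\big)\qquad\text{for all }K\ge k_0\text{ with }\Delta_K>0.\tag{9}$$

We do so by charging each iteration $k\in[k_0,K]$ to a spike and counting the charges.

### B. Arbitrary dimension

Define $t\in(0,\rho]$ by $t^2=\Delta_K/\|\mu^*\|_{\mathcal M}$. For $k_0\le k\le K$ we have $\Delta_k\ge\Delta_K$, so (3) provides a spike with $u_k^i\ge t^2$. Charge $k$ to such a spike.

Let $j<k$ be charged to the same spike. Since $x_j\in\Omega_k$, (7) and (8) give

$$t^2+2\langle x_k,x_j\rangle\le\kappa\max(|x_j|,|x_k|)^2,\qquad\kappa:=1+3\varepsilon<2.\tag{10}$$

In particular, $t^2<4\max(|x_j|,|x_k|)^2$. So at most one of the points charged to this spike has norm at most $t/2$.

List the remaining points as $v_1,\dots,v_n$ by nondecreasing norm, and put $w_l=\kappa^lv_l$. For $l<l'$, (10) yields

$$2\langle w_l,w_{l'}\rangle\le\kappa^{l+l'+1}|v_{l'}|^2\le|w_{l'}|^2.$$

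The $w_l$ have distinct norms, so they form a separated set of $n$ points. Their largest and smallest norms have ratio at most $2\kappa^n\rho/t$. By (2),

$$n\le\beta_d\big(\log_2(4\rho/t)+n\log_2\kappa\big).$$

Take $\varepsilon$ so small that $\beta_d\log_2\kappa<1$. Summing over the spikes gives

$$K-k_0+1\le s+\frac{s\beta_d}{1-\beta_d\log_2\kappa}\,\log_2(4\rho/t).$$

This is (9) with $C_\varepsilon\to s\beta_d$.

### C. Dimension one

Let $d=1$ and assume 4). Here we use both sides of (3). By weak-$*$ convergence, we may enlarge $k_0$ so that $|\mu_k|(B_i)\ge(1-\varepsilon/4)|\alpha_i|$ for all $k\ge k_0$ and all $i$.

Let $y_k^i$ be a point of $\operatorname{supp}\mu_k\cap B_i$ of least modulus. By (1) and (6), $g_k(y_k^i)=0$. By (3) and (5), $\Delta_k\ge(1-\varepsilon/2)\sum_i|\alpha_i||y_k^i|^2$. Since $1-\varepsilon\le(1-\varepsilon/2)^2$, the upper bound in (3) gives

$$\sum_i|\alpha_i|\big(u_k^i-(1-\varepsilon)|y_k^i|^2\big)\ge\varepsilon\Delta_k/2.$$

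Now define $t\in(0,\rho]$ by $t^2=\varepsilon\Delta_K/(2\|\mu^*\|_{\mathcal M})$. Every $k\in[k_0,K]$ can be charged to a spike for which

$$u_k\ge(1-\varepsilon)y_k^2+t^2.\tag{11}$$

Fix a spike. Let $-\ell_k$ be the largest nonpositive point, and $r_k$ the smallest nonnegative point, of $(\Omega_k\cap B_i)\cup\{\pm\rho\}$. Both $\ell_k$ and $r_k$ are nonincreasing in $k$.

Let $k$ be charged to this spike. The concave function $g_k$ is positive at $0$ and nonpositive at $-\ell_k$ and $r_k$. It is therefore negative on $B_i\setminus[-\ell_k,r_k]$. Hence $x_k\in(-\ell_k,r_k)$, and the grid point $y_k$ is an endpoint of this interval. Suppose that $y_k=-\ell_k$; the other case is symmetric.

*Case $x_k\le0$.* By (7), $z_k\le-(1-\varepsilon)|x_k|$. Applying (8) at $y=-\ell_k$ and using (11), we get

$$t^2+2(1-\varepsilon)|x_k|\ell_k\le2\varepsilon\ell_k^2.$$

Hence $\ell_k\ge t$ and $\ell_{k+1}\le|x_k|\le2\varepsilon\ell_k$.

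*Case $x_k>0$.* Expanding around $x_k$, and using $g_k(-\ell_k)=0\ge g_k(r_k)$, we get

$$(1-\varepsilon)(x_k+\ell_k)^2\le g_k(x_k)\le(1+\varepsilon)\min(x_k+\ell_k,\ r_k-x_k)^2.$$

Since $g_k(x_k)\ge t^2$, the upper bound shows that $\ell_k+r_k\ge t$. The two bounds together imply $(1-\varepsilon)(x_k+\ell_k)\le(1+\varepsilon)(r_k-x_k)$. Therefore

$$\ell_{k+1}+r_{k+1}\le\ell_k+x_k\le\tfrac{1+\varepsilon}2(\ell_k+r_k).$$

So at each charged iteration, one of the nonincreasing quantities $\ell_k$, $r_k$, $\ell_k+r_k$ lies in $[t,2\rho]$ and is multiplied by at most $2\varepsilon$, $2\varepsilon$, $(1+\varepsilon)/2$ respectively. Summing over the spikes,

$$K-k_0+1\le3s+s\left(\frac1{\log_2\frac2{1+\varepsilon}}+\frac2{\log_2\frac1{2\varepsilon}}\right)\log_2(2\rho/t).$$

This is (9) with $C_\varepsilon\to s$.

### D. End of the proof of Theorem II.1

Choose $\varepsilon$ such that $C_\varepsilon\le C$. By (9), $\Delta_k=O(4^{-k/C})$. Item 1 follows for $N$ large enough.

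Assume 5). By (4), $|q_k-q^*|=O(2^{-k/C})$. Since $\eta^*\in C_0(\Omega)$, the supremum of $|\eta^*|$ outside the interiors of the $B_i$ is less than $1$. Thus $X_k\subset\bigcup_iB_i$ for large $k$. By Lemma III.2, each $B_i$ contains at most one point $x_k$ of $X_k$, and

$$|x_k|\le2|z_k|=|\nabla g_k(0)-\nabla g_*(0)|=O(|q_k-q^*|).$$

Returning to the original coordinates changes distances by a bounded factor. Enlarging $N$ gives item 2. ∎

## IV. SLOW INSTANCES

We now prove Theorem II.2. We first give conditions under which a prescribed sequence of points is a run of Algorithm A. Bold letters denote $s$-tuples, such as $\mathbf x=(x^i)_i\in(\mathbb R^d)^s$.

**Lemma IV.1.** *Let $S_0^i\subset\mathbb R^d$ be $s$ finite nonempty sets. For $k\in\mathbb N$, let $\mathbf x_k,\mathbf y_k\in(\mathbb R^d)^s$ and $\phi_k\in\mathbb R$. Put $S_{k+1}^i=S_k^i\cup\{x_k^i\}$, $\mathbf x_\infty=\mathbf y_\infty=0$ and $\phi_\infty=0$. Suppose that for some $\omega\in(0,1)$ and $c>0$:*

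- *(a) $|\mathbf x_k|=O(\omega^k)$.*
- *(b) For all $k\in\mathbb N$ and all $i$, $y_k^i$ is a convex combination of points of $S_k^i$ nearest to $x_k^i$.*
- *(c) For all distinct $k,l\in\mathbb N\cup\{\infty\}$,*

$$\phi_l-\phi_k+2\langle\mathbf y_k,\mathbf x_l-\mathbf x_k\rangle\ge c\,\omega^{2\min(k,l)}.$$

*Then there are a problem satisfying 1)–5) with $m=s(d+1)+1$, an initial grid, and constants $c_1,c_2>0$ such that every run from this grid satisfies*

$$\Omega_k=\bigcup_i(\xi_i+c_1S_k^i),\qquad\Delta_k\ge c_2|\mathbf x_k|^2.$$

*Moreover, $\xi_i$ is the spike nearest to each point of $\xi_i+c_1S_k^i$.*

*Proof.* The hypotheses persist when all points are multiplied by $c_1$ and all $\phi_k$ by $c_1^2$. We may thus assume that all points have norm at most $1/8$, and take $c_1=1$.

*The operator.* Let $\Omega$ be an open ball containing $s$ disjoint closed unit balls, with centres $\xi_i$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. For $q=(q^0,\mathbf u,\mathbf x)\in\mathbb R\times\mathbb R^s\times(\mathbb R^d)^s$, define

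$$(A^*q)(\xi_i+y)=\chi(y)\big(q^0(1-|y|^2)+u^i+2\langle x^i,y\rangle\big)\qquad(|y|\le1),$$

and let $A^*q=0$ elsewhere.

*The iterates.* Put $r_k^i=\operatorname{dist}(x_k^i,S_k^i)$, $u_k^i=(r_k^i)^2-|x_k^i|^2$ and $q_k=(1,\mathbf u_k,\mathbf x_k)$. Put also $\mathbf u_\infty=0$ and $q_\infty=(1,0,0)$. For finite $k$,

$$(A^*q_k)(\xi_i+y)=\chi(y)\big(1+(r_k^i)^2-|y-x_k^i|^2\big).$$

The bracket exceeds $-1$ on the unit ball. It exceeds $1$ exactly on the open ball $B(x_k^i,r_k^i)\subset B(0,3/8)$, which misses $S_k^i$. So $q_k$ is feasible for the grid $\Omega_k:=\bigcup_i(\xi_i+S_k^i)$. The local maximizers of $|A^*q_k|$ with value above $1$ are exactly the points $\xi_i+x_k^i$ with $x_k^i\notin S_k^i$.

By (b), for each $i$ there is a probability measure with mean $y_k^i$, supported on points of $S_k^i$ nearest to $x_k^i$. Translate it by $\xi_i$ and sum over $i$ to obtain $\mu_k$. Let $\mu_\infty=\sum_i\delta_{\xi_i}$. For all $k\le\infty$, we have $A^*q_k=1$ on the support of $\mu_k$.

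*The data term.* Set $G_k=\phi_k-\sum_iu_k^i$. For all $k,l\le\infty$,

$$\langle A\mu_k,q_l-q_k\rangle=\sum_i(u_l^i-u_k^i)+2\langle\mathbf y_k,\mathbf x_l-\mathbf x_k\rangle.$$

Since $r_k^i\le|x_k^i-x_{k-1}^i|$ for $k\ge1$, (a) gives $|q_k-q_\infty|=O(\omega^k)$. Hence (c) provides a $\delta>0$ with

$$G_l\ge G_k-\langle A\mu_k,q_l-q_k\rangle+2\delta|q_l-q_k|^2\qquad(k,l\le\infty).\tag{12}$$

Define

$$G(q)=\sup_{k\le\infty}\big\{G_k-\langle A\mu_k,q-q_k\rangle+\delta|q-q_k|^2\big\}.$$

Using (12) with $l=\infty$, together with $|q_\infty+v-q_k|^2\le2|q_\infty-q_k|^2+2|v|^2$, we find

$$G(q_\infty+v)\le\sup_{k\le\infty}\langle-A\mu_k,v\rangle+2\delta|v|^2<\infty.\tag{13}$$

The function $G$ is $2\delta$-strongly convex. By (12), $G(q_k)=G_k$, and consequently $-A\mu_k\in\partial G(q_k)$. Therefore $f(v):=G^*(-v)$ is convex, has a $1/(2\delta)$-Lipschitz gradient, and satisfies $f^*(-q)=G(q)$ and $\nabla f(A\mu_k)=-q_k$.

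By (1), $(\mu_k,q_k)$ is a solution pair on $\Omega_k$, and $(\mu_\infty,q_\infty)$ is a solution pair on $\Omega$. All dual solutions are unique, so every run from $\Omega_0$ produces the grids $\Omega_k$. By (4), $\Delta_k\ge\delta|\mathbf x_k|^2$.

*The assumptions.* Since $(A^*q_\infty)(\xi_i+y)=\chi(y)(1-|y|^2)$, only 4) remains to be checked. By (1), any primal solution has the form $\mu=\sum_i\alpha_i\delta_{\xi_i}$ and satisfies $-A\mu\in\partial G(q_\infty)$. Taking $v=(0,\mathbf u,0)$ in (13) gives

$$-\sum_i\alpha_iu^i\le-\sum_iu^i+2\delta|\mathbf u|^2\qquad\text{for all }\mathbf u\in\mathbb R^s.$$

Hence $\alpha_i=1$ for all $i$. ∎

Fix a unit vector $e$. The next lemma turns a dense separated set into a long sequence of points, each of which is at least as close to $-e$ as to any of its predecessors.

**Lemma IV.2.** *Let $0<b<\beta_d^+$. For arbitrarily large $n$ there are $w_0,\dots,w_{n-1}\in\mathbb R^d$ with*

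$$\langle w_j,e\rangle\ge3,\qquad|w_j|\le2^{n/b}/8,\qquad|w_j+e|\le|w_j-w_l|\quad(l<j).$$

*Proof.* After a rotation, there are a separated set $V=\{v_1,\dots,v_M\}\subset\{\langle\cdot,e\rangle\ge0\}$, ordered by nonincreasing norm, and a number $\Lambda$ such that

$$2|v_1|/|v_M|<\Lambda<2^{M/b}.$$

Replace $v_j$ by $\kappa^{-j}v_j$, with $\kappa>1$ so close to $1$ that this still holds. The norms now decrease strictly. For $l<j$ we have $2\langle v_l,v_j\rangle<|v_l|^2$, that is, $|v_j-v_l|>|v_j|$. Translating $V$ by a small positive multiple of $e$ preserves all these strict inequalities and makes every $\langle v_j,e\rangle$ positive.

List the points of $\Lambda^{T-1}V,\dots,\Lambda V,V$, in this order, as $w_0,\dots,w_{n-1}$, where $n=MT$. If $l<j$ lie in different blocks, then $|w_l|/|w_j|\ge\Lambda|v_M|/|v_1|>2$. So there is an $\varepsilon>0$, independent of $T$, such that

$$\langle w_j,e\rangle\ge\varepsilon|w_j|,\qquad|w_j-w_l|\ge(1+\varepsilon)|w_j|\quad(l<j).$$

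Rescale the points so that the smallest norm is $3/\varepsilon$. Then $\langle w_j,e\rangle\ge3$ and $|w_j-w_l|\ge|w_j|+3\ge|w_j+e|$. The largest norm is at most $3\Lambda^T/\varepsilon$, which is less than $2^{MT/b}/8$ for large $T$. ∎

### A. Proof of Theorem II.2 for $s=d=1$

Take $S_0=\{-2,4\}$, $x_k=(-1/2)^k$, $y_k=-x_k$ and $\phi_k=x_k^2$. The points of $S_k$ nearest to $x_k$ are $-2x_k$ and $4x_k$, so (b) holds. The left side of (c) equals $(x_l-x_k)^2\ge\frac14\,4^{-\min(k,l)}$. Lemma IV.1 applies with $\omega=1/2$. Since $x_k\notin S_k$ and $\beta_1^+=1$, the claim follows. ∎

### B. Proof of Theorem II.2 for $s\ge2$

We let the spikes take turns. During a phase, one spike visits the points of Lemma IV.2. A second spike bisects towards a fixed grid point, which supplies the strict inequality in (c). The other spikes are idle.

*Parameters.* Apply Lemma IV.2 with $b=C/s$, and with $n$ so large that $\gamma:=2^{-n/C}\le1/4$. Put

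$$\lambda=\gamma^s=2^{-n/b}\le\tfrac1{16},\qquad\theta=\min(2^{-n},\lambda^2),\qquad\omega=\gamma^{1/(n+1)}\ge2^{-1/C}.$$

Define the further points

$$w_n=(1-2\lambda)e,\qquad h_0=-e,\qquad h_j=-(1+2^{1-j})e\quad(1\le j\le n).$$

All the $w_j$ and $h_j$ have norm in $[7/8,\,1/(8\lambda)]$, and all except $w_n$ have norm at least $1$.

*The sequence.* Upper indices are read modulo $s$. Write $k=p(n+1)+j$ with $0\le j\le n$, and call $p$ the *phase* of $k$. The index $k=\infty$ has phase $\infty$. For $p\le r\le p+s-1$, define

$$(x_k^r,\,y_k^r)=\gamma^r\cdot\begin{cases}(w_j,\ -e)&\text{if }r=p,\\(-e,\ -e)&\text{if }p<r<p+s-1,\\(h_j,\ -e-\theta(h_j+2e))&\text{if }r=p+s-1.\end{cases}$$

The initial sets are $S_0^r=\{\gamma^rh_0\}$ for $0\le r\le s-2$, and $S_0^{s-1}=\{\gamma^{-1}h_0,\ \gamma^{-1}w_n\}$. Since $\omega^k\le\gamma^p\le\omega^k/\gamma$, condition (a) holds.

*Condition (b).* Spike $r$ runs through the cycle $h_0,\dots,h_n,w_0,\dots,w_n$ at scale $\gamma^r$, possibly resting at $h_0$ between $h_n$ and $w_0$. It then repeats the cycle at scale $\lambda\gamma^r$. The initial sets replace the parts of the first cycles that would occur before time $0$.

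Measure lengths in units of the current scale $\gamma^r$. Points from earlier cycles have norm at least $7/(8\lambda)$, and all of them except $w_n/\lambda$ have norm at least $1/\lambda$.

When $h_0$ is inserted, it is the midpoint of the earlier points $h_0/\lambda$ and $w_n/\lambda$. Both are at distance $1/\lambda-1$ from $h_0$, and no earlier point is closer. The prescribed mean $-(1+\theta)e$ lies between them.

Once $h_0$ is present, earlier cycles can be ignored. Indeed, every point of the current cycle is within $2/(8\lambda)$ of $h_0$, and at distance at least $6/(8\lambda)$ from those cycles. The remaining steps are as follows.

- At $h_1=-2e$, and when resting at $h_0$, the nearest point is $h_0$. The prescribed mean is $h_0$.
- At $h_j$ with $j\ge2$, the nearest points are $h_0$ and $h_{j-1}$, of which $h_j$ is the midpoint. The prescribed mean $-(1+\theta(1-2^{1-j}))e$ lies between them, because $\theta\le2^{2-j}$.
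- At $w_j$, the point $h_0$ is closer than the other $h_l$, because $\langle w_j,e\rangle>0$. It is also at least as close as each $w_l$ with $l<j$. For $j<n$ this is Lemma IV.2, and for $j=n$ it follows from $|w_n+e|<2\le|w_n-w_l|$. The prescribed mean is $h_0$.

This proves (b).

*Condition (c).* For integers $r,p\ge0$, define

$$T_r(\mathbf x)=\gamma^r\big(\langle x^r,e\rangle-\gamma^r/4\big),\qquad\Phi_p(\mathbf x)=2(1-\lambda)\sum_{r\ge p}T_r(\mathbf x)+\theta\,\big|x^{p+s-1}+2\gamma^{p+s-1}e\big|^2.$$

Let $\Phi_\infty=0$. For $k$ in phase $p$, set $\phi_k=\Phi_p(\mathbf x_k)$. For $p\le r<p+s$, the affine part of $\Phi_p$ has gradient $2(1-\lambda)\gamma^r(1+\lambda+\lambda^2+\cdots)e=2\gamma^re$ with respect to $x^r$. Hence

$$\nabla\Phi_p(\mathbf x_k)=-2\mathbf y_k.$$

Let $l$ be in phase $p$, and let $k\ne l$ be in phase $p'$. If $p=p'$, the left side of (c) equals $\theta|x_l^{p+s-1}-x_k^{p+s-1}|^2$. The $h_j$ are distinct, so this is at least a fixed positive multiple of $\gamma^{2p}$.

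If $p\ne p'$, convexity of $\Phi_{p'}$ shows that the left side of (c) is at least $\Phi_p(\mathbf x_l)-\Phi_{p'}(\mathbf x_l)$. We bound the terms $T_r=T_r(\mathbf x_l)$.

- If $r<p$, then $T_r\le-\gamma^{2r}/8$. Indeed, $\langle x_l^r,e\rangle\le0$ unless $p$ is finite and $r\equiv p$ modulo $s$. In that case $|x_l^r|\le\gamma^p/(8\lambda)\le\gamma^r/8$.
- If $p$ is finite, then $T_p\ge(\frac78-\frac14)\gamma^{2p}=\frac58\gamma^{2p}$.
- If $r>p$, then $\langle x_l^r,e\rangle\ge-2\gamma^{p+1}$, so $T_r\ge-\frac94\gamma^{r+p+1}$. These lower bounds sum to $-\frac94\gamma^{2p+2}/(1-\gamma)\ge-\frac3{16}\gamma^{2p}$.

Put $\bar p=\min(p,p')$. The affine part of $\Phi_p-\Phi_{p'}$ equals $-2(1-\lambda)\sum_{p'\le r<p}T_r$ if $p'<p$, and $2(1-\lambda)\sum_{p\le r<p'}T_r$ if $p'>p$. In both cases it is at least $\gamma^{2\bar p}/8$.

The quadratic part of $\Phi_p$ is nonnegative. At $\mathbf x_l$, that of $\Phi_{p'}$ is at most

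$$\theta\gamma^{2\bar p}\Big(\frac1{8\lambda}+2\Big)^2\le\frac{\theta\gamma^{2\bar p}}{16\lambda^2}\le\frac{\gamma^{2\bar p}}{16}.$$

So the left side of (c) is at least $\gamma^{2\bar p}/16\ge\omega^{2\min(k,l)}/16$. This proves (c).

*Conclusion.* Lemma IV.1 applies. At iteration $k$, the point $x_k^p=\gamma^pw_j$ is not in $S_k^p$, since $\gamma^ph_0\neq x_k^p$ is a nearest point. It therefore gives an element of $X_k$. Its norm is at least $\frac78\omega^k\ge\frac78\,2^{-k/C}$, which yields both lower bounds. ∎

## V. THE PACKING CONSTANTS

It remains to prove Proposition II.3.

*Proof of 1).* The points of a separated set in a shell $\{r\le|w|\le2r\}$ have mutual distances at least $r$. By comparing volumes, there are at most $5^d$ of them. The denominator in (2) bounds the number of such shells needed to cover $W$, so $\beta_d\le5^d$. One of two opposite closed half-spaces contains at least half of $W$, and passing to a subset does not increase the denominator. So $\beta_d/2\le\beta_d^+\le\beta_d$.

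*Proof of 2).* On a half-line, consecutive points of a separated set have ratio at least $2$, so $\beta_1^+=1$. The set $\{\pm1\}$ and item 1 then give $\beta_1=2$.

In $\mathbb R^2=\mathbb C$, consider the points $2^lz$ with $0\le l<T$ and $z\in\{1,\,1+\mathrm i,\,\mathrm i,\,-1+\mathrm i,\,-1\}$. They form a separated subset of the closed upper half-plane. Its quotient in (2) is $5T/(T+\frac12)$, so $\beta_2^+\ge5$.

For the upper bound, use the coordinates $(t,\vartheta)=(\log_2|w|,\arg w)$. The difference of two points of a separated set avoids the symmetric convex set

$$Q=\{|\vartheta|<\pi/3,\ |t|<\log_2(2\cos\vartheta)\}.$$

The translates of $Q/2$ by the points of $W$ are therefore disjoint. They lie in a cylinder of circumference $2\pi$ whose height is the denominator in (2). By concavity, the trapezoidal rule with nodes $0,\frac\pi6,\frac\pi4,\frac\pi3$ gives

$$\operatorname{area}(Q/2)=\int_0^{\pi/3}\log_2(2\cos\vartheta)\,d\vartheta\ge\frac\pi8\big(1+\log_2\sqrt3\big).$$

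Hence $\beta_2\le16/(1+\log_2\sqrt3)<9$.

*Proof of 3).* A kissing configuration is separated, so $K_d\le\beta_d$. For the upper bound we may assume $d\ge4$, by item 1. We use an averaging argument familiar from coding theory.

Consider the points of a separated set in the shell $\{1\le|w|\le1+1/d\}$. Their mutual distances are at least $1$. A closed unit ball contains at most $K_d+1$ of them, since those different from its centre are seen from the centre at mutual angles of at least $\pi/3$.

Centre the ball at $Z/d$, where $Z$ is a standard Gaussian vector. Fix $w$ in the shell. Suppose that the component of $Z$ along $w$ lies in $[3,4]$, and that its orthogonal part has squared norm at most $2d$. Then

$$|w-Z/d|^2\le(1-2/d)^2+2/d\le1.$$

By independence and Markov's inequality, this event has probability at least $p_0=\frac12\mathbb P(3\le Z_1\le4)>0$. Taking expectations, the shell contains at most $(K_d+1)/p_0$ points. Since $(1+1/d)^d\ge2$, every shell $\{r\le|w|\le2r\}$ is covered by $d$ dilates of this one. Thus $\beta_d\le d(K_d+1)/p_0$. ∎
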